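\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\rot}{\mathcal{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Sharp sample complexity of orbit recovery\\ under rigid motions}
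\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a signal on $\R^n$ from $N$ rotated and translated copies in Gaussian noise of variance $\sigma^2\to\infty$. Let $d$ be the order at which the $\SO(n)$ moments identify the orbit of the signal. Under a condition on the boundary values of the signal, Balanov, Bendory and Edidin placed the sample complexity between $\sigma^{2d}$ and $\sigma^{2d+4}$, both for orbit recovery under $\SE(n)$ and for well-separated multi-target detection (MTD). They left the exact exponent open.

We remove the boundary condition and show that the two models have different answers. For every signal with $d\ge2$, the sample complexity under $\SE(n)$ is $\sigma^{2d}$, even when the law of the translations is unknown. In MTD, $N\gg\sigma^{2d+2}$ occurrences suffice whenever the first moment is non-zero, and $N\gg\sigma^{2d+4}$ suffice otherwise. Both exponents are attained for every $d\ge2$. More precisely, we prove matching upper and lower bounds for MTD in terms of an algebraic identifiability order. They cover every signal in dimensions two and three with non-zero first moment and $d\ge3$, at every fixed density below a constant. In particular, the simplified model of cryo-electron tomography has sample complexity exactly $\sigma^8$, where the earlier bounds were $\sigma^6$ and $\sigma^{10}$. The main idea is that neighboring occurrences act as references for one another, because a separated configuration cannot have a flat diffraction spectrum.
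\end{abstract}

\newpage
\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

\subsection{Problem setup}

An unknown function $f$, supported in a ball in $\R^n$, is rotated, translated and corrupted by white noise of variance $\sigma^2$. The task is to estimate $f$, up to a rotation, from $N$ such copies. We study two versions of this task. In \emph{orbit recovery under $\SE(n)$}, each copy is recorded in its own window:
\begin{equation}\label{eq:SE}
 y_i=(\rot_i f)(\cdot-t_i)+\sigma\xi_i,\qquad i=1,\dots,N.
\end{equation}
In \emph{multi-target detection} (MTD), all copies lie at unknown positions in one large measurement:
\begin{equation}\label{eq:MTD}
 y=\sum_{i=1}^N(\rot_i f)(\cdot-x_i)+\sigma\xi .
\end{equation}
Here $\rot_i\in\SO(n)$ are random rotations. For $n=3$, these models idealize two stages of cryo-electron tomography (cryo-ET). The first describes extracted but imperfectly centered particles. The second describes a tomogram that is too noisy for the particles to be found.

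\subsection{Method of moments for orbit recovery}

Without translations, the high-noise regime is well understood. If $d$ is the least order such that the moments $\E(\rot f)^{\otimes j}$, $j\le d$, identify the orbit of $f$, then the sample complexity is $\sigma^{2d}$ \cite{APS,BBKNPW,BNR}. Translations can only make the problem harder, so this is a lower bound for both models above \cite{BKB}.

Balanov, Bendory and Edidin \cite{BBE} obtained a general upper bound. Suppose that $f$ is continuous on its supporting ball and that the integral of $f(x)f(-x)$ over the boundary sphere is non-zero. They place two arguments of an autocorrelation at nearly antipodal boundary points. This fixes the translation, and the remaining $d$ arguments give the $d$-th rotational moment. Their main theorem \cite[Theorems 1.3, 4.6 and 5.7]{BBE} concludes that the sample complexity of each model lies between $\sigma^{2d}$ and $\sigma^{2d+4}$. Closing this gap is the first open problem of \cite[Section 7.3]{BBE}.

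\subsection{Motivating questions and main contributions}

\paragraph{Fixing the translation.}
The factor $\sigma^4$ in the upper bound pays for two auxiliary points. This leads to our first question.
\begin{quote}
\emph{How many additional orders are needed to undo an unknown translation?}
\end{quote}
Put $\kappa=1$ if the first moment $\E[\rot f]$ is non-zero, and $\kappa=2$ otherwise. In particular, $\kappa=1$ whenever $\int f\neq0$.

\begin{thm}[Informal: extraction of rotational moments]
Let $d\ge2$. The $\SO(n)$ moments of order at most $d$ are determined by the moments of order at most $d$ of \eqref{eq:SE}. They are also determined by the autocorrelations of order at most $d+\kappa$ of \eqref{eq:MTD}, for arbitrary well-separated positions of positive density. No boundary, continuity or genericity condition is needed.
\end{thm}

The formal versions are Theorems~\ref{thm:rigid} and~\ref{thm:extract}. For MTD we use shifts that are longer than the diameter of the signal. We put $d$ points on one occurrence and $\kappa$ points on another. The resulting statistic is the $d$-th moment, blurred by a kernel that involves the unknown pair distribution of the positions. Separation prevents this kernel from vanishing. A blind deconvolution theorem, which uses only the second moment, then removes it.

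\paragraph{The sample complexity problem.}
The second question concerns all estimators, and not only those based on moments.
\begin{quote}
\emph{What is the exact statistical cost of not knowing the positions?}
\end{quote}
Let $m$ be the least integer such that the orbit of $f$ is identified by its rotational moments of order at most $m-\kappa$ together with its $\SE(n)$ autocorrelations of order at most $m$. Then $d\le m\le d+\kappa$.

\begin{thm}[Informal: sample complexity]
Let $n\ge2$ and $d\ge2$, and let the distribution of the rotations be arbitrary.
\begin{enumerate}
\item Orbit recovery under $\SE(n)$ has sample complexity $\sigma^{2d}$.
\item In well-separated MTD at any fixed density, $N\gg\sigma^{2d+2\kappa}$ occurrences suffice. For every $d\ge2$ and each value of $\kappa$, this exponent cannot be lowered in general.
\item If $m\ge\kappa+2$ and $n\le4$, then well-separated MTD has sample complexity $\sigma^{2m}$ at every fixed density below a constant. The condition $n\le4$ can be relaxed to $n\kappa\le2m$.
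\end{enumerate}
\end{thm}

The formal versions are Theorems~\ref{thm:SE} and~\ref{thm:MTD} and Proposition~\ref{prop:sharp}. Table~\ref{tab:compare} compares them with \cite{BBE}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Model & Exponent in \cite{BBE} & Exponent here\\
\midrule
$\SE(n)$ & in $[2d,2d+4]$ & $2d$\\
MTD, non-zero first moment & in $[2d,2d+4]$ & $\le 2d+2$, attained\\
MTD, zero first moment & in $[2d,2d+4]$ & $\le 2d+4$, attained\\
MTD, planar images (Corollary~\ref{cor:plane}) & in $[6,10]$ & $6$\\
MTD, cryo-ET (Corollary~\ref{cor:ET}) & in $[6,10]$ & $8$\\
\bottomrule
\end{tabular}
\caption{Exponents of $\sigma$ in the sample complexity. The upper bounds in the middle column require the antipodal boundary condition.}
\label{tab:compare}
\end{table}

\paragraph{Work structure.}
Section~\ref{sec:problems} defines the models and reviews prior work. Section~\ref{sec:extraction} contains the identifiability results. Sections~\ref{sec:SE} and~\ref{sec:MTD} treat the sample complexity of the two models, and Section~\ref{sec:applications} gives applications. The proofs are in the appendices.

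\section{Problem statements}\label{sec:problems}

\paragraph{Notation.}
Throughout, $n\ge2$, and $\ball_r$ is the closed ball of radius $r$ about the origin. Norms and inner products of functions are those of $L^2$. We write $(\rot f)(x)=f(\rot^{-1}x)$, $\check f(x)=f(-x)$ and $\widehat f(k)=\int f(x)e^{-ik\cdot x}dx$. For $\tau=(\tau_1,\dots,\tau_j)\in(\R^n)^j$ and $x\in\R^n$, we put $\tau+x=(\tau_1+x,\dots,\tau_j+x)$. The distance between orbits is
\[
 \dist(f,h)=\min_{\rot\in\SO(n)}\|f-\rot h\|.
\]
The symbols $\xi,\xi_i$ denote standard white noises, so that $\ip{\xi}{\psi}\sim\mathcal N(0,\|\psi\|^2)$.

\subsection{Assumptions on the signal}

As in \cite[Problems 2.1, 2.3 and 2.5]{BBE}, we fix a finite-dimensional $\SO(n)$-invariant space $V\subset L^2(\ball_R)$ of real functions, extended by zero to $\R^n$. The signal $f$ is non-zero and lies in a known compact set $\Theta\subset V$. The rotations $\rot_i$ are i.i.d.\ with a known law $\rho$, which need not be uniform. Rotations, translations and noise are mutually independent, and $\sigma$ is known.

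\subsection{Orbit recovery under the rigid motion group SE(n)}

\begin{problem}[Orbit recovery under $\SE(n)$]\label{prob:SE}
Fix a compact window $\mathcal D\subset\R^n$ for which $\mathcal T=\{t:t+\ball_R\subset\mathcal D\}$ is non-empty. The data are the functions \eqref{eq:SE} on $\mathcal D$, with independent noises $\xi_i$. The $t_i$ are i.i.d.\ with an arbitrary unknown law $\mu$ on $\mathcal T$. Estimate the $\SO(n)$-orbit of $f$.
\end{problem}

\subsection{Orbit recovery in the multi-target detection model}

\begin{problem}[Well-separated MTD]\label{prob:MTD}
Fix $\lambda>0$. The datum is the function \eqref{eq:MTD} on $\Omega=[-L,L]^n$, where the density $N/\vol(\Omega)$ is at least $\lambda$. The number $N$ is known. The positions are deterministic and unknown, and they satisfy
\begin{equation}\label{eq:sep}
 x_i+\ball_R\subset\Omega,\qquad |x_i-x_{i'}|\ge4R\quad(i\ne i').
\end{equation}
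Estimate the $\SO(n)$-orbit of $f$.
\end{problem}

This includes the regime of \cite{BBE}, where the density is fixed and known.

\subsection{Prior work}

\paragraph{Moments and sample complexity.}
For independent observations, the link between moment order and sample complexity is due to \cite{APS,BBKNPW,BNR}. It has recently been extended to general weak-signal latent-variable models \cite{BBE26}. These results reduce Problem~\ref{prob:SE} in principle to a question of identifiability, which they do not answer. They do not cover the dependent data of Problem~\ref{prob:MTD}. To our knowledge, the bounds of \cite{BBE} are the best general ones for both problems.

\paragraph{Unknown translation laws.}
In the absence of rotations, second moments can separate a signal from the law of its shifts. This was shown for cyclic shifts in \cite{ABLPSS}. It was shown for continuous shifts in \cite{ALSS}, through Kotlarski's identity \cite{Kot}. In those settings the second moment of the unshifted signal has rank one. With rotations its rank can be as large as $\dim V$, and Theorem~\ref{thm:rigid} is a substitute for Kotlarski's identity in that case.

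\paragraph{Multi-target detection.}
Without rotations, third-order autocorrelations recover the signal \cite{BBLLS,LSSY}, and \cite{ABBE} relates certain random placement models to multi-reference alignment. With planar rotations, recovery from third-order autocorrelations was demonstrated numerically in \cite{MLBS,BLMRS}. Correlations between distinct occurrences appear in \cite{LBBS,KB}, as terms that must be modeled when separation fails. We use these terms as a source of information when separation holds.

\paragraph{Borrowed tools.}
Our lower bound combines the Hermite expansions that are standard in this area with Mat\'ern's hard-core process \cite{Mat}. It also uses the inductive proof of zero-freeness for polymer partition functions, which goes back to Dobrushin \cite{Dob}; see also \cite{SS}. The boundary limit in the proof of Corollary~\ref{cor:plane} is adapted from \cite{BBE}.

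\section{Extraction of SO(n) moments}\label{sec:extraction}

\subsection{Moments, autocorrelations and identifiability orders}

\begin{definition}[Moments and autocorrelations]
The $j$-th $\SO(n)$ moment and the $j$-th $\SE(n)$ autocorrelation of $f\in V$ are
\[
 M_f^{(j)}=\E_{\rot\sim\rho}(\rot f)^{\otimes j},\qquad
 A_f^{(j)}(\tau)=\int_{\R^n}M_f^{(j)}(\tau+x)\,dx .
\]
Both are locally integrable functions on $(\R^n)^j$. Equalities between such functions are understood almost everywhere.
\end{definition}

The function $A_f^{(2)}$ is continuous and equals $\|f\|^2$ on the diagonal. In particular, $A_f^{(2)}$ and $M_f^{(2)}$ are non-zero when $f\ne0$.

\begin{definition}[Identifiability orders]\label{def:orders}
Let $f\ne0$. Put $\kappa(f)=1$ if $M_f^{(1)}\ne0$, and $\kappa(f)=2$ otherwise. For $f\in\Theta$, let $d(f)$ be the least $d\ge1$ such that every $h\in\Theta$ with $M_h^{(j)}=M_f^{(j)}$ for all $j\le d$ lies in the orbit of $f$. Let $m(f)$ be the least $m\ge1$ such that every $h\in\Theta$ with
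\begin{equation}\label{eq:data}
 M_h^{(j)}=M_f^{(j)}\quad(j\le m-\kappa(f)),\qquad A_h^{(j)}=A_f^{(j)}\quad(j\le m)
\end{equation}
lies in the orbit of $f$.
\end{definition}

The order $d(f)$ is finite. Indeed, the full sequence of moments determines the law of the bounded random vector $\rot f$, and hence the orbit. The moment equations are polynomial in $h$, so finitely many of them suffice by Hilbert's basis theorem. Since $M^{(j)}$ determines $A^{(j)}$,
\begin{equation}\label{eq:sandwich}
 d(f)\le m(f)\le d(f)+\kappa(f).
\end{equation}
If the $d$-th moment alone identifies the orbit, as assumed in \cite{BBE}, then $d(f)\le d$.

\subsection{Removing an unknown translation blur}

For a compactly supported finite signed measure $\nu$ on $\R^n$, define the diagonal blur of a moment by
\[
 (\nu\circledast M)(\tau)=\int M(\tau-t)\,d\nu(t).
\]
Its Fourier transform is $\widehat\nu(k_1+\dots+k_j)\,\widehat M(k_1,\dots,k_j)$. Both factors are entire, so $M\mapsto\nu\circledast M$ is injective when $\nu\ne0$. The next theorem shows that $\nu$ need not be known. It is proved in Appendix~\ref{app:rigid}.

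\begin{thm}[Blind deconvolution at second order]\label{thm:rigid}
Let $f,h\in V$, and let $\nu,\nu'$ be compactly supported finite signed measures, with $f\ne0$ and $\nu\neq0$. If
\[
 \nu\circledast M_f^{(2)}=\nu'\circledast M_h^{(2)},
\]
then $\nu'=c\nu$ for a constant $c\ne0$. Consequently, $M_f^{(j)}=cM_h^{(j)}$ for every $j$ such that $\nu\circledast M_f^{(j)}=\nu'\circledast M_h^{(j)}$.
\end{thm}

The proof has two steps. The finite angular bandwidth of $V$ makes $\widehat{\nu'}/\widehat\nu$ rational on planes through the origin. The positivity of second moments then rules out zeros and poles.

\subsection{Extraction from a neighboring occurrence}

The \emph{pair measure} of a configuration $\mathbf x=(x_1,\dots,x_N)$ is
\[
 g_{\mathbf x}=\frac1N\sum_{i\ne i'}\delta_{x_{i'}-x_i}.
\]
We do not assume that it converges as $N\to\infty$. Instead, we place it in a compact class. Fix $r_0$ such that $\lambda\vol(\ball_{r_0/2})\ge2^{n+1}$.

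\begin{definition}[Admissible pair measures]
Let $\mathcal G$ be the set of non-negative Borel measures $g$ on $\R^n$ such that:
\begin{enumerate}
\item[(G1)] $g(\{|z|<4R\})=0$;
\item[(G2)] every open ball of radius $R$ has $g$-measure at most $1$;
\item[(G3)] $\delta_0+g$ is positive definite, that is, $\int\varphi*\overline{\check\varphi}\,d(\delta_0+g)\ge0$ for all complex $\varphi\in C_c^\infty$;
\item[(G4)] $g(\ball_{r_0})\ge1/2$.
\end{enumerate}
\end{definition}

\begin{lem}[Separation excludes a flat spectrum]\label{lem:pair}
The set $\mathcal G$ is compact and metrizable in the vague topology. If $L\ge r_0/2$, it contains the pair measure of every configuration in Problem~\ref{prob:MTD}. For each $g\in\mathcal G$, the Fourier transform $\widehat g$ is a locally finite signed measure whose absolutely continuous part is non-zero.
\end{lem}

For $g\in\mathcal G$, define the \emph{two-occurrence correlation} of total order $j+l$ by
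\begin{equation}\label{eq:Gamma}
 \Gamma^{(j,l)}_{f,g}(\tau,\eta)=\iint M_f^{(j)}(\tau+x)\,M_f^{(l)}(\eta+x-z)\,dx\,dg(z).
\end{equation}
It is the contribution to the autocorrelation of the measurement in which the points $\tau$ fall on one occurrence and the points $\eta$ on another.

\begin{thm}[Extraction with $\kappa$ additional orders]\label{thm:extract}
Let $f,h\in V$ with $f\ne0$, let $\kappa=\kappa(f)$, and let $g,g'\in\mathcal G$ and $\ell\ge1$. Suppose that
\[
 A_f^{(2)}=A_h^{(2)},\qquad
 \Gamma_{f,g}^{(\kappa,l)}=\Gamma_{h,g'}^{(\kappa,l)}\quad\text{for }l\in\{2,\ell\}.
\]
Then $M_f^{(\ell)}=M_h^{(\ell)}$.
\end{thm}

These two results are proved in Appendices~\ref{app:pair} and~\ref{app:extract}.

\section{Sample complexity of orbit recovery under rigid motion}\label{sec:SE}

\subsection{Performance metric and sample complexity}

All limits are taken along sequences with $\sigma,N\to\infty$. The risk of a possibly randomized estimator $\mathsf F$ at $f$ is
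\[
 \operatorname{Risk}(\mathsf F,f)=\sup\E\,\dist(\mathsf F,f)^2 .
\]
The supremum is over the laws $\mu$ in Problem~\ref{prob:SE}, or over the configurations \eqref{eq:sep} in Problem~\ref{prob:MTD}.

\begin{definition}[Recovery and indistinguishability]
An estimator \emph{recovers} $f$ if its risk at $f$ tends to zero. Two signals $f,h$ in different orbits are \emph{indistinguishable} if every estimator satisfies
\[
 \liminf\ \max\{\operatorname{Risk}(\mathsf F,f),\operatorname{Risk}(\mathsf F,h)\}\ge\tfrac18\dist(f,h)^2 .
\]
\end{definition}

Each upper bound below provides a single estimator that recovers all signals of a given order $e$ when $N/\sigma^{2e}\to\infty$. Each lower bound provides a fixed $h\in\Theta$ that is indistinguishable from $f$ when $N/\sigma^{2e}\to0$. When both hold, we say that the \emph{sample complexity at $f$ is $\sigma^{2e}$}.

\subsection{Sample complexity for SE(n)}

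\begin{thm}[Sample complexity under rigid motions]\label{thm:SE}
Consider Problem~\ref{prob:SE}, and let $d\ge2$.
\begin{enumerate}
\item[(a)] If $N/\sigma^{2d}\to\infty$, there is an estimator that recovers every non-zero $f\in\Theta$ with $d(f)\le d$.
\item[(b)] If $d(f)=d$, there is $h\in\Theta$ that is indistinguishable from $f$ whenever $N/\sigma^{2d}\to0$. This holds even if $\mu$ is fixed and known.
\end{enumerate}
\end{thm}

Part (a) is the new statement. Part (b) is the known lower bound, which we include for completeness. The proof is in Appendix~\ref{app:SE}. The estimator uses the full moments $\mu\circledast M_f^{(j)}$ of the observations. The autocorrelations retain only the restriction of their Fourier transforms to $k_1+\dots+k_j=0$.

\section{Sample complexity of multi-target detection}\label{sec:MTD}

\subsection{Sample complexity bounds for MTD}

\begin{thm}[Sample complexity of MTD]\label{thm:MTD}
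Consider Problem~\ref{prob:MTD}.
\begin{enumerate}
\item[(a)] Let $m\ge3$. If $N/\sigma^{2m}\to\infty$, there is an estimator that recovers every non-zero $f\in\Theta$ with $\max\{m(f),\kappa(f)+2\}\le m$. In particular, if $d(f)\le d$ and $d\ge2$, then $N/\sigma^{2d+2\kappa(f)}\to\infty$ suffices.
\item[(b)] There is $\lambda_*>0$, depending only on $n$ and $R$, with the following property. Suppose that $\lambda\le N/\vol(\Omega)\le\lambda_*$, and that $m=m(f)$ and $\kappa=\kappa(f)$ satisfy
\begin{equation}\label{eq:range}
 m\ge\kappa+2,\qquad n\kappa\le2m .
\end{equation}
Then there is $h\in\Theta$ that is indistinguishable from $f$ whenever $N/\sigma^{2m}\to0$.
\end{enumerate}
Under the hypotheses of (b), the sample complexity at $f$ is therefore $\sigma^{2m(f)}$.
\end{thm}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. For $n\le4$, the second inequality in \eqref{eq:range} follows from the first. For example, let $n\le4$, $M_f^{(1)}\neq0$ and $d=d(f)\ge3$. The sample complexity is then $\sigma^{2d}$ if $M_f^{(1)},\dots,M_f^{(d-1)}$ and $A_f^{(d)}$ identify the orbit, and $\sigma^{2d+2}$ if they do not.

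Revealing the positions cannot give a lower bound beyond $\sigma^{2d}$. To prove (b), we draw the positions from a hard-core process of slowly varying intensity and analyze the likelihood of the entire measurement.

\begin{remark}
If $d(f)=1$, Theorem~\ref{thm:SE} gives the upper bound $\sigma^4$. Theorem~\ref{thm:MTD} gives $\sigma^6$ provided that $\kappa(f)=1$, which is then automatic if $0\in\Theta$.
\end{remark}

\subsection{Tightness of the bounds}

A \emph{mirror image} of $f$ is a function $f\circ S_0$, where $S_0$ is orthogonal with determinant $-1$. The signal is \emph{chiral} if its mirror images lie outside its $\SO(n)$-orbit. The following elementary fact shows that translations delay the order at which chirality can be seen.

\begin{lem}\label{lem:mirror}
Let $\rho$ be the Haar measure and let $h$ be a mirror image of $f$. Then $M_h^{(j)}=M_f^{(j)}$ for $j\le n-1$, and $A_h^{(j)}=A_f^{(j)}$ for $j\le n$.
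\end{lem}

\begin{proposition}[Both exponents are attained]\label{prop:sharp}
Let $d\ge2$ and $\kappa\in\{1,2\}$. In dimension $n=d$, with Haar rotations, there are $V$, $\Theta$ and $f$ such that
\[
 d(f)=d,\qquad\kappa(f)=\kappa,\qquad m(f)=d+\kappa .
\]
The signal is a polynomial on $\ball_R$ and satisfies the antipodal boundary condition of \cite{BBE}. At densities in $[\lambda,\lambda_*]$, the MTD sample complexity at $f$ is $\sigma^{2d+2\kappa}$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:examples}.

\section{Applications and outlook}\label{sec:applications}

In the two corollaries below, $\rho$ is the Haar measure and $\Theta$ is a closed ball about the origin of $V$. The MTD upper bounds hold at every density, and the lower bounds at densities at most $\lambda_*$. The proofs are in Appendix~\ref{app:examples}.

\subsection{Applications to cryo-ET}

\begin{corollary}[Simplified cryo-ET model]\label{cor:ET}
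Let $n=3$, and let $f\in\Theta$ be chiral, with $M_f^{(1)}\ne0$ and $d(f)\le3$. The sample complexity at $f$ is $\sigma^6$ for orbit recovery under $\SE(3)$, and $\sigma^8$ for MTD.
\end{corollary}

These hypotheses hold generically in the usual models. Suppose that $V$ consists of $s\ge3$ copies of the spherical harmonics of each degree $0,\dots,\ell_0$, where $\ell_0\ge1$. By \cite[Theorem 2.2]{BEKK}, the invariants of degree at most three identify a generic orbit in $V$. A generic signal has a non-zero component of degree zero. It is also chiral, because a $3\times3$ minor of its degree-one coefficients is rotation invariant and changes sign under reflection.

In this model, therefore, imperfect centering of extracted particles does not change the exponent, while the lack of any particle locations costs a factor $\sigma^2$.

\subsection{Applications to planar images}

\begin{corollary}[Planar MTD with rotations]\label{cor:plane}
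Let $n=2$. Suppose that the elements of $V$ are continuous on $\ball_R$, and let $\ell_0\ge2$ be the largest angular frequency in $V$. Write $f\in\Theta$ as $f(re^{i\theta})=\sum_{|l|\le\ell_0}f_l(r)e^{il\theta}$. If $f_0\not\equiv0$ and $f_l(R)\ne0$ for $1\le l\le\ell_0$, then $d(f)=m(f)=3$, and the MTD sample complexity at $f$ is $\sigma^6$.
\end{corollary}

Thus both values allowed by \eqref{eq:sandwich} for $\kappa=1$ occur in natural examples.

\subsection{Open questions and future work}

\paragraph{Quantitative bounds and algorithms.}
Our upper bounds rest on compactness. They provide neither explicit constants nor an efficient algorithm, and they are not uniform as the density tends to zero. The extraction formula of \cite{BBE} keeps two advantages: it is explicit, and it does not require $V$ to be finite-dimensional.

\paragraph{Remaining cases of the lower bound.}
We have not determined the MTD exponent for every signal outside \eqref{eq:range}, or at densities above $\lambda_*$. The inequality $n\kappa\le2m$ is used only to control the information carried by the variation of the density across the measurement.

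\paragraph{Other observation models.}
We use the separation \eqref{eq:sep} to tell which points of an autocorrelation lie on the same occurrence. Occurrences that are merely non-overlapping require a different argument. Tomographic projections and heterogeneous signals are not treated here.

\begin{thebibliography}{99}\small
\bibitem{ABLPSS} E.~Abbe, T.~Bendory, W.~Leeb, J.~M.~Pereira, N.~Sharon and A.~Singer. Multireference alignment is easier with an aperiodic translation distribution. arXiv:1710.02793.
\bibitem{APS} E.~Abbe, J.~M.~Pereira and A.~Singer. Estimation in the group action channel. \emph{IEEE International Symposium on Information Theory}, 2018.
\bibitem{ABBE} K.~Abraham, A.~Balanov, T.~Bendory and C.~Esteve-Yag\"ue. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775.
\bibitem{ALSS} O.~Al-Ghattas, A.~Little, D.~Sanz-Alonso and M.~Sweeney. Functional multi-reference alignment via deconvolution. arXiv:2506.12201.
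\bibitem{BBE} A.~Balanov, T.~Bendory and D.~Edidin. Orbit recovery under the rigid motions group. arXiv:2512.07405.
\bibitem{BBE26} A.~Balanov, T.~Bendory and D.~Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.
\bibitem{BKB} A.~Balanov, S.~Kreymer and T.~Bendory. A note on the sample complexity of multi-target detection. arXiv:2501.11980.
\bibitem{BBKNPW} A.~S.~Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and A.~S.~Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.} 66, 2023.
\bibitem{BNR} A.~S.~Bandeira, P.~Rigollet and J.~Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.
\bibitem{BBLLS} T.~Bendory, N.~Boumal, W.~Leeb, E.~Levin and A.~Singer. Multi-target detection with application to cryo-electron microscopy. arXiv:1903.06022.
\bibitem{BEKK} T.~Bendory, D.~Edidin, J.~Katz and S.~Kreymer. Orbit recovery for spherical functions. arXiv:2508.02674, version of July 2026.
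\bibitem{BLMRS} T.~Bendory, T.-Y.~Lan, N.~F.~Marshall, I.~Rukshin and A.~Singer. Multi-target detection with rotations. arXiv:2101.07709.
\bibitem{Dob} R.~L.~Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. \emph{Amer. Math. Soc. Transl. Ser. 2} 177, 1996.
\bibitem{Jan} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Kot} I.~Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 1967.
\bibitem{KB} S.~Kreymer and T.~Bendory. Two-dimensional multi-target detection: an autocorrelation analysis approach. \emph{IEEE Trans. Signal Process.} 70, 2022.
\bibitem{LBBS} T.-Y.~Lan, T.~Bendory, N.~Boumal and A.~Singer. Multi-target detection with an arbitrary spacing distribution. \emph{IEEE Trans. Signal Process.} 68, 2020.
\bibitem{LSSY} A.~Little, D.~Sanz-Alonso, M.~Sweeney and R.~Yang. Functional multi-target detection via bispectrum inversion. arXiv:2605.31579.
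\bibitem{MLBS} N.~F.~Marshall, T.-Y.~Lan, T.~Bendory and A.~Singer. Image recovery from rotational and translational invariants. arXiv:1910.10006.
\bibitem{Mat} B.~Mat\'ern. \emph{Spatial Variation}, second edition. Springer, 1986.
\bibitem{RS} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics II}. Academic Press, 1975.
\bibitem{SS} A.~D.~Scott and A.~D.~Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118, 2005.
\bibitem{Weyl} H.~Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:algebra} proves the extraction results. Appendix~\ref{app:stat} develops a minimum-distance estimator and a general indistinguishability criterion. Appendices~\ref{app:SE} and~\ref{app:MTD} apply them to the two models. Appendix~\ref{app:examples} treats the examples.

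\section{Extraction of SO(n) moments}\label{app:algebra}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

A second moment is a positive semidefinite element of $V\otimes V$. Hence there are finite sums
\[
 M_f^{(2)}=\sum_i f_i\otimes f_i,\qquad M_h^{(2)}=\sum_i h_i\otimes h_i,
\]
with real $f_i,h_i\in V$ and $f_1\ne0$. Put $a=\widehat\nu$, $b=\widehat{\nu'}$, and
\[
 K(k,l)=\sum_i\widehat f_i(k)\widehat f_i(l),\qquad K'(k,l)=\sum_i\widehat h_i(k)\widehat h_i(l).
\]
These functions are entire, and the hypothesis reads
\begin{equation}\label{eq:FE}
 a(k+l)K(k,l)=b(k+l)K'(k,l).
\end{equation}
The left side is not identically zero, so $b\not\equiv0$. Choose $q_0\in\R^n\setminus\{0\}$ with $a(q_0)b(q_0)\widehat f_1(q_0)\ne0$. We will show that $b/a$ is constant on every real two-dimensional subspace $\Pi$ containing $q_0$. The constant is then $c=b(q_0)/a(q_0)$. These subspaces cover $\R^n$, so $\nu'=c\nu$. The last assertion of the theorem follows from the injectivity of $M\mapsto\nu\circledast M$.

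Fix $\Pi$, and restrict all functions to its complexification $\Pi_\C\cong\C^2$. We have $K(q_0,-q_0)=\sum_i|\widehat f_i(q_0)|^2>0$. Thus $a$, $b$ and $K$ remain non-zero after restriction, and so does $K'$ by \eqref{eq:FE}.

\paragraph{Step 1: the ratio is rational.}
Take orthonormal coordinates $(k_1,k_2)$ on $\Pi$, and put $u=k_1+ik_2$ and $w=k_1-ik_2$. The rotations of $\Pi$ form a subgroup $\SO(2)\subset\SO(n)$, which acts on $u^pw^r$ by the character of index $p-r$. The restricted Fourier transforms of the elements of $V$ span a finite-dimensional invariant space, in which only finitely many characters occur. So there is $\ell_0$ such that their Taylor series contain only monomials with $|p-r|\le\ell_0$. For each of these functions, the coefficient of $w^r$ is therefore a polynomial in $u$, and the coefficient of $u^p$ is a polynomial in $w$.

Let $(u,w)$ and $(u',w')$ be the coordinates of $k$ and $l$. Expand \eqref{eq:FE} as a power series in $(w,u')$, whose coefficients are entire functions of $(u,w')$. By the last paragraph, all coefficients of $K$ and $K'$ are polynomials. The constant terms of $a(k+l)$ and $b(k+l)$ are $a(u,w')$ and $b(u,w')$, which are non-zero. Let $K_{\rm low}$ and $K'_{\rm low}$ be the non-zero homogeneous parts of least degree in $(w,u')$. Entire functions form an integral domain, so
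\[
 a(u,w')K_{\rm low}=b(u,w')K'_{\rm low}.
\]
Comparing one non-zero coefficient gives non-zero polynomials $P,Q$ on $\Pi_\C$ with $aP=bQ$. After cancellation we may assume that they are coprime. Multiplying \eqref{eq:FE} by $P(k+l)$ and cancelling $b(k+l)$ gives
\begin{equation}\label{eq:PQ}
 Q(k+l)K(k,l)=P(k+l)K'(k,l).
\end{equation}

\paragraph{Step 2: the ratio is constant.}
Inside the field of meromorphic functions on $\Pi_\C$, consider the span of all $\widehat f_i$ and $\widehat h_i$ over the rational functions. Choose a basis $e_1,\dots,e_s$ of this span. Dividing the basis by a common denominator, we can arrange that
\[
 \widehat f_i=\sum_\alpha p_{i\alpha}e_\alpha,\qquad \widehat h_i=\sum_\alpha r_{i\alpha}e_\alpha
\]
with polynomials $p_{i\alpha},r_{i\alpha}$. Write $F^*(l)=\overline{F(-\bar l)}$, where conjugation refers to the real coordinates on $\Pi$. Since $f_i$ is real, $(\widehat f_i)^*=\widehat f_i$. Hence
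\[
 K(k,l)=\sum_{\alpha,\beta}\Big(\sum_i p_{i\alpha}(k)p^*_{i\beta}(l)\Big)e_\alpha(k)e_\beta^*(l),
\]
and similarly for $K'$.

The products $e_\alpha(k)e^*_\beta(l)$ are linearly independent over the polynomials in $(k,l)$. To see this, fix $l$ outside the poles and use the independence of the $e_\alpha$. Then fix $k$ and use the independence of the $e_\beta^*$. The coefficients with $\beta=\alpha$ in \eqref{eq:PQ} therefore give
\begin{equation}\label{eq:diag}
 Q(k+l)\sum_i p_{i\alpha}(k)p^*_{i\alpha}(l)=P(k+l)\sum_i r_{i\alpha}(k)r^*_{i\alpha}(l).
\end{equation}

Suppose that $Q$ is not constant. By coprimality and the Nullstellensatz, there is $\zeta\in\Pi_\C$ with $Q(\zeta)=0$ and $P(\zeta)\ne0$. Since $K'\neq0$, we can choose $\alpha$ such that some $r_{i\alpha}$ is non-zero. Setting $l=\zeta-k$ in \eqref{eq:diag} yields
\[
 \sum_i r_{i\alpha}(k)r^*_{i\alpha}(\zeta-k)=0\qquad\text{for all }k.
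\]
Let $D=\max_i\deg r_{i\alpha}$, and let $\tilde r_i$ be the homogeneous part of $r_{i\alpha}$ of degree $D$. For real $k$, the part of degree $2D$ of the last sum is $\sum_i|\tilde r_i(k)|^2$. This is not identically zero, which is a contradiction. So $Q$ is constant. The same argument, with $p_{i\alpha}$ in place of $r_{i\alpha}$, shows that $P$ is constant. Thus $b/a$ is constant on $\Pi$. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

\paragraph{Compactness.}
Condition (G2) bounds the mass of each compact set uniformly, so $\mathcal G$ is relatively compact in the vague topology, which is metrizable. The mass of an open set is lower semicontinuous, and the mass of a compact set is upper semicontinuous. Hence (G1), (G2) and (G4) pass to limits. So does (G3).

\paragraph{Pair measures are admissible.}
Conditions (G1) and (G2) follow from \eqref{eq:sep}. The integral in (G3) equals $N^{-1}\|\sum_i\varphi(\cdot-x_i)\|^2$. For (G4), call a center isolated if no other center lies within distance $r_0$. The balls of radius $r_0/2$ about the isolated centers are disjoint and lie in $[-2L,2L]^n$. This cube has volume at most $2^nN/\lambda$. By the choice of $r_0$, at most $N/2$ centers are isolated, which proves (G4).

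\paragraph{The spectrum.}
By (G2), $\delta_0+g$ is tempered. The Bochner--Schwartz theorem states that the Fourier transform of a positive definite tempered distribution is a non-negative tempered measure \cite[Theorem IX.10]{RS}. Write the Lebesgue decomposition of this measure as $s(q)\,dq+S_{\rm sing}$, where $S_{\rm sing}\ge0$. Then
\[
 \widehat g=(s(q)-1)\,dq+S_{\rm sing}.
\]
Suppose that $s=1$ almost everywhere. For a smooth $\varphi$ supported in $\ball_R$, condition (G1) gives
\[
 0=\int\varphi*\overline{\check\varphi}\,dg=(2\pi)^{-n}\int|\widehat\varphi(-q)|^2\,dS_{\rm sing}(q).
\]
For any given $q$, we can choose $\varphi$ with $\widehat\varphi(-q)\ne0$. Hence $S_{\rm sing}=0$, and so $g=0$. This contradicts (G4). \qed

\subsection{Proof of Theorem~\ref{thm:extract}}\label{app:extract}

For a real test function $\psi\in C_c^\infty((\R^n)^j)$, put
\begin{equation}\label{eq:Phi}
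 \Phi_{f,\psi}(x)=\int M_f^{(j)}(\tau+x)\psi(\tau)\,d\tau .
\end{equation}
This is a smooth, compactly supported function of $x$. Let $\psi$ have $\kappa$ arguments, and let $\chi$ have $l\in\{2,\ell\}$ arguments. Pairing \eqref{eq:Gamma} with $\psi(\tau)\chi(\eta-v)$ gives
\[
 \iint\Phi_{f,\psi}(x)\Phi_{f,\chi}(x+v-z)\,dx\,dg(z)=(\check\Phi_{f,\psi}*\Phi_{f,\chi}*g)(v).
\]
By hypothesis, this function of $v$ is unchanged when $(f,g)$ is replaced by $(h,g')$.

Since $M_f^{(\kappa)}\ne0$, we can fix $\psi$ with $\Phi_{f,\psi}\ne0$. Let $\gamma$ and $\gamma'$ be the densities of the absolutely continuous parts of $\widehat g$ and $\widehat{g'}$, and put
\[
 \alpha(q)=\gamma(q)\widehat\Phi_{f,\psi}(-q),\qquad
 \beta(q)=\gamma'(q)\widehat\Phi_{h,\psi}(-q).
\]
Taking Fourier transforms in $v$ and comparing absolutely continuous parts, we get
\begin{equation}\label{eq:ab}
 \alpha\,\widehat\Phi_{f,\chi}=\beta\,\widehat\Phi_{h,\chi}\quad\text{almost everywhere, for each }\chi.
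\end{equation}
A non-zero entire function vanishes only on a null subset of $\R^n$. By Lemma~\ref{lem:pair}, $\alpha$ is therefore non-zero on a set of positive measure.

Fix $\chi_0$ with two arguments and $\Phi_{f,\chi_0}\ne0$. By \eqref{eq:ab}, also $\Phi_{h,\chi_0}\ne0$. Applying \eqref{eq:ab} to $\chi$ and to $\chi_0$ gives
\[
 \alpha\,\big(\widehat\Phi_{h,\chi_0}\widehat\Phi_{f,\chi}-\widehat\Phi_{f,\chi_0}\widehat\Phi_{h,\chi}\big)=0\quad\text{almost everywhere}.
\]
The expression in parentheses is entire and vanishes on a set of positive measure, so it is zero. Put $d\nu=\Phi_{h,\chi_0}\,dx$ and $d\nu'=\Phi_{f,\chi_0}\,dx$. We have shown that $\nu*\Phi_{f,\chi}=\nu'*\Phi_{h,\chi}$ for all $\chi$. Since $(\nu*\Phi_{f,\chi})(0)=\ip{\nu\circledast M_f^{(l)}}{\chi}$, it follows that
\[
 \nu\circledast M_f^{(l)}=\nu'\circledast M_h^{(l)}\qquad(l\in\{2,\ell\}).
\]
Theorem~\ref{thm:rigid} gives a constant $c$ with $M_f^{(l)}=cM_h^{(l)}$ for both values of $l$. Then $A_f^{(2)}=cA_h^{(2)}=cA_f^{(2)}$, and $A_f^{(2)}\ne0$ forces $c=1$. \qed

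\section{Preliminaries for the statistical analysis}\label{app:stat}

\subsection{Wick products and minimum-distance estimation}

Let $y=X+\sigma\xi$ with $X$ deterministic. For $\psi_1,\dots,\psi_j\in L^2$, put $\psi_s=\sum_as_a\psi_a$ and define the Wick product
\[
 W(y;\psi_1,\dots,\psi_j)=\partial_{s_1}\cdots\partial_{s_j}\Big|_{s=0}
 \exp\Big(\ip{y}{\psi_s}-\tfrac{\sigma^2}2\|\psi_s\|^2\Big).
\]
The exponential has mean $\exp\ip{X}{\psi_s}$. Moreover, $W$ is a homogeneous polynomial of degree $j$ in $\sigma$ and the $\ip{y}{\psi_a}$. Hence, for $\sigma\ge1$,
\begin{equation}\label{eq:wick}
 \E W=\prod_{a=1}^j\ip{X}{\psi_a},\qquad \E W^2\le C\sigma^{2j},
\end{equation}
where $C$ depends only on $j$ and on bounds for $\|\psi_a\|$ and $|\ip{X}{\psi_a}|$.

\begin{lem}[Minimum-distance estimator]\label{lem:MD}
Let $\mathcal Z$ be a compact metrizable space, and let $a_1,a_2,\dots$ be continuous real functions on $\Theta\times\mathcal Z$. Suppose that each value of the nuisance parameter determines a point $\zeta\in\mathcal Z$. Suppose also that there are statistics $T_i$ with $\E|T_i-a_i(f,\zeta)|^2\to0$ for each $i$ and each true signal $f$, uniformly in the nuisance parameter. Then one estimator recovers every $f\in\Theta$ with the following property: for all $h\in\Theta$ and $\zeta,\zeta'\in\mathcal Z$,
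\[
 a_i(h,\zeta')=a_i(f,\zeta)\ \text{ for all }i\quad\Longrightarrow\quad\dist(f,h)=0 .
\]
\end{lem}

\begin{proof}
Give the space of real sequences the metric $\varrho(u,v)=\sum_i2^{-i}\min\{1,|u_i-v_i|\}$, and write $a=(a_i)$ and $T=(T_i)$. Fix a dense sequence in $\Theta\times\mathcal Z$. Let $(\mathsf F,\mathsf Z)$ be its first element at which $\varrho(T,a(\cdot))$ is within $1/N$ of its infimum. Then
\[
 \varrho\big(a(\mathsf F,\mathsf Z),a(f,\zeta)\big)\le2\varrho\big(T,a(f,\zeta)\big)+1/N .
\]
The right side tends to zero in mean, uniformly in the nuisance parameter. For $\epsilon>0$, the continuous function $\varrho(a(h,\zeta'),a(f,\zeta))$ is positive on the compact set $\{h\in\Theta:\dist(h,f)\ge\epsilon\}\times\mathcal Z^2$. It is therefore bounded away from zero there. Thus $\PP(\dist(\mathsf F,f)\ge\epsilon)\to0$ uniformly. Since $\Theta$ is bounded, the risk tends to zero.
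\end{proof}

\subsection{Indistinguishability of finitely dependent fields}

For the lower bounds we use Le Cam's two-point argument. Suppose that, under some prior on the nuisance parameter, the laws of the data under $f$ and $h$ have total variation distance $o(1)$. The events that $\mathsf F$ is at distance less than $\dist(f,h)/2$ from $f$, respectively from $h$, are disjoint. One of the two error probabilities is then at least $1/2-o(1)$, so $f$ and $h$ are indistinguishable.

The next proposition supplies the total variation bound. For a cube $Q$, we write $X_Q=X\mathbf 1_Q$.

\begin{proposition}\label{prop:TV}
For each $\sigma$ in a sequence tending to infinity, let $\mathcal Q$ be a set of $K$ unit lattice cubes in $\R^n$. Let $X,X'$ be random elements of $L^2(\bigcup\mathcal Q)$, independent of $\xi$, and let $\varepsilon>0$. Assume the following, with constants $r_1,C_0,C_1,\dots$ that do not depend on $\sigma$.
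\begin{enumerate}
\item[(i)] $\|X_Q\|\le C_0$ and $\|X'_Q\|\le C_0$ for all $Q\in\mathcal Q$.
\item[(ii)] The restrictions of $X$ to any two unions of cubes at distance greater than $r_1$ are independent. The same holds for $X'$.
\item[(iii)] For all $j\ge1$ and all $Q_1,\dots,Q_j\in\mathcal Q$,
\[
 \sigma^{-j}\big\|\E[X_{Q_1}\otimes\dots\otimes X_{Q_j}]-\E[X'_{Q_1}\otimes\dots\otimes X'_{Q_j}]\big\|\le C_j\varepsilon .
\]
\item[(iv)] $K\le\sigma^{C_0}$ and $K\varepsilon^2\to0$.
\end{enumerate}
Then the total variation distance between the laws of $X+\sigma\xi$ and $X'+\sigma\xi$ tends to zero.
\end{proposition}

\begin{proof}
Put $t=1/\sigma$. Let $\PP_0$, $\PP$ and $\PP'$ be the laws of $z=\xi$, $z=\xi+tX$ and $z=\xi+tX'$. We use three standard facts about the multiple Wiener integrals $I_j$ under $\PP_0$ \cite[Chapters 3, 5 and 7]{Jan}.
\begin{itemize}
\item One has $\exp(\ip z\varphi-\|\varphi\|^2/2)=\sum_jI_j(\varphi^{\otimes j})/j!$.
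\item Integrals of different orders are orthogonal. A product of integrals of total order at most $J$ is a sum of integrals of order at most $J$.
\item For $p\ge2$, one has $\|I_j(F)\|_{L^p}\le(p-1)^{j/2}\sqrt{j!}\,\|F\|$.
\end{itemize}
We take a version of $\ip z\varphi$ that is jointly measurable in $(z,\varphi)$, by expanding in an orthonormal basis on each cube.

Join two cubes when their distance is at most $r_1$. The degrees of this graph are bounded by a constant $\Delta\ge2$. For $U\subset\mathcal Q$ and complex $s=(s_Q)$, define
\[
 Z_U(s)=\E_X\prod_{Q\in U}(1+u_Q),\qquad
 1+u_Q=\exp\Big(s_Q\ip z{X_Q}-\tfrac12s_Q^2\|X_Q\|^2\Big).
\]
Here $\E_X$ integrates over an independent copy of $X$, with $z$ fixed. Define $Z'_U$ in the same way from $X'$. By the Cameron--Martin formula, $Z_U(t,\dots,t)$ is the density of $\PP$ with respect to $\PP_0$ for the restriction of $z$ to $\bigcup U$. Thus
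\[
 \Lambda:=\log\frac{d\PP}{d\PP'}=\log Z_{\mathcal Q}(t,\dots,t)-\log Z'_{\mathcal Q}(t,\dots,t).
\]

\medskip\noindent\emph{Step 1: a good event.}
Put $\delta=(3\Delta^22^{\Delta+1})^{-1}$ and $\bar u_Q=\sup_{|s_Q|\le\sqrt t}|u_Q|$. Let $\mathcal E$ be the set of $z$ such that $\E_X\bar u_Q^{\,\Delta+1}\le\delta^{\Delta+1}$ for every $Q$, and such that the same holds for $X'$.

For $t\le1$ we have $\bar u_Q\le\sqrt t\,Ge^{G}$, where $G=|\ip z{X_Q}|+C_0^2$. Let $z$ have law $\PP$ or $\PP'$. Conditionally on $X$ and on the signal contained in $z$, the variable $\ip z{X_Q}$ is Gaussian with bounded mean and variance. So every moment of $Ge^G$ is bounded. By Jensen's and Markov's inequalities, the condition at a given cube fails with probability $O(t^k)$ for every $k$. Since $K\le t^{-C_0}$, both $\PP(\mathcal E)$ and $\PP'(\mathcal E)$ tend to one.

\medskip\noindent\emph{Step 2: absence of zeros.}
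Fix $z\in\mathcal E$, and let $|s_Q|\le\sqrt t$ for all $Q$. Color the graph properly with $\Delta+1$ colors. By (ii), the variables $\bar u_Q$ of one color are independent. H\"older's inequality across the colors gives
\begin{equation}\label{eq:polymer}
 \E_X\prod_{Q\in S}\bar u_Q\le\delta^{|S|}\qquad(S\subset\mathcal Q).
\end{equation}
In particular, $Z_U$ is holomorphic in the polydisc, by dominated convergence. We claim that
\begin{equation}\label{eq:ratio}
 Z_U\ne0,\qquad\big|Z_U/Z_{U\setminus\{Q\}}-1\big|\le\tfrac12\qquad(Q\in U).
\end{equation}

We use induction on $|U|$, starting from $Z_\emptyset=1$. Expand $Z_U$ as a sum over subsets of $U$. Group the subsets that contain $Q$ according to their connected component $S$ containing $Q$. Let $\overline S$ consist of $S$ and its neighbors. By (ii),
\[
 Z_U=Z_{U\setminus\{Q\}}+\sum_{\substack{S\subset U\text{ connected}\\ Q\in S}}\Big(\E_X\prod_{Q'\in S}u_{Q'}\Big)Z_{U\setminus\overline S}.
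\]
By the induction hypothesis, deleting one cube from a proper subset of $U$ at most doubles $|Z|$. Hence $|Z_{U\setminus\overline S}|\le2^{(\Delta+1)|S|}|Z_{U\setminus\{Q\}}|$. There are at most $\Delta^{2k}$ connected sets of size $k$ containing $Q$, because each is traced by a walk of length $2(k-1)$ from $Q$. With \eqref{eq:polymer}, this gives
\[
 \big|Z_U/Z_{U\setminus\{Q\}}-1\big|\le\sum_{k\ge1}\big(\Delta^22^{\Delta+1}\delta\big)^k=\tfrac12 ,
\]
which proves \eqref{eq:ratio}.

\medskip\noindent\emph{Step 3: a local expansion of the log-likelihood.}
Write $Z_{\mathcal Q}$ as a product of $K$ ratios as in \eqref{eq:ratio}, and sum their principal logarithms. This gives a holomorphic branch of $\log Z_{\mathcal Q}$ in the polydisc. It is bounded by $K$, vanishes at zero, and is real for real $s$. Let $c_j$ be the $j$-th Taylor coefficient of its restriction to the diagonal. Cauchy's estimate gives $|c_j|\le Kt^{-j/2}$. Define $c'_j$ likewise, and fix an integer $J\ge2C_0$. Uniformly on $\mathcal E$,
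\begin{equation}\label{eq:trunc}
 \Lambda=\sum_{j=1}^Jt^j(c_j-c'_j)+O\big(Kt^{(J+1)/2}\big)=\sum_{j=1}^Jt^j(c_j-c'_j)+o(1).
\end{equation}

The mixed derivative of $Z_{\mathcal Q}$ at zero in the variables $s_{Q_1},\dots,s_{Q_i}$ is
\[
 H(Q_1,\dots,Q_i)=I_i\big(\E[X_{Q_1}\otimes\dots\otimes X_{Q_i}]\big).
\]
By the chain rule, with $\pi$ ranging over the partitions of $\{1,\dots,j\}$,
\begin{equation}\label{eq:cumulant}
 c_j=\frac1{j!}\sum_{Q_1,\dots,Q_j}\ \sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}H\big((Q_a)_{a\in b}\big).
\end{equation}
The inner sum is a mixed derivative of $\log Z_U$ at zero, where $U=\{Q_1,\dots,Q_j\}$. If $U$ is disconnected, then $Z_U$ factorizes by (ii) and this derivative vanishes. So only connected tuples contribute.

Insert \eqref{eq:cumulant} and its analogue for $c_j'$ in \eqref{eq:trunc}. Let $Y_Q$ be the sum of the terms given by connected tuples with $Q_1=Q$. This formula defines $Y_Q$ also outside $\mathcal E$. With $Y=\sum_QY_Q$, we have $\Lambda=Y+o(1)$ on $\mathcal E$.

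Each $Y_Q$ has a bounded number of terms and is a sum of Wiener integrals of order at most $J$. It depends only on the restriction of $z$ to the set $U_Q$ of cubes within graph distance $J$ of $Q$. Expand each difference $\prod H-\prod H'$ as a telescoping sum. Every summand has one factor $H-H'$, of some order $i\le j$, and this factor has $L^p(\PP_0)$ norm $O(t^{-i}\varepsilon)$ by (iii). The other factors have bounded $L^p(\PP_0)$ norms by (i). H\"older's inequality gives
\begin{equation}\label{eq:YQ}
 \|Y_Q\|_{L^4(\PP_0)}=O(\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 4: concentration under both laws.}
Let $X_{U_Q}=\sum_{Q'\in U_Q}X_{Q'}$. The local density
\[
 D_Q=Z_{U_Q}(t,\dots,t)=\sum_{j\ge0}\frac{t^j}{j!}I_j\big(\E X_{U_Q}^{\otimes j}\big)
\]
has bounded $L^2(\PP_0)$ norm, and so does its analogue $D_Q'$. By \eqref{eq:YQ} and the Cauchy--Schwarz inequality, $Y_Q$ has second moment $O(\varepsilon^2)$ under both $\PP$ and $\PP'$. Under either law, $Y_Q$ is independent of all but a bounded number of the $Y_{Q'}$. So $Y$ has variance $O(K\varepsilon^2)$ under both laws.

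Next, $\E_{\PP}Y_Q-\E_{\PP'}Y_Q=\E_{\PP_0}[Y_Q(D_Q-D_Q')]$. Only the terms of order at most $J$ in $D_Q-D'_Q$ contribute, and by (iii) their sum has $L^2(\PP_0)$ norm $O(\varepsilon)$. Hence the two means of $Y$ differ by $O(K\varepsilon^2)$.

Put $\theta=\E_\PP Y$. By (iv), $\Lambda-\theta\to0$ in probability under both laws. For fixed $\epsilon>0$, the event $\mathcal F=\{|\Lambda-\theta|\le\epsilon\}$ therefore has probability tending to one under both. Since
\[
 e^{\theta-\epsilon}\PP'(\mathcal F)\le\PP(\mathcal F)\le e^{\theta+\epsilon}\PP'(\mathcal F),
\]
we get $\limsup|\theta|\le\epsilon$. Thus $\theta\to0$, and $\Lambda\to0$ in $\PP$-probability. The total variation distance equals $\E_\PP(1-e^{-\Lambda})_+$, which tends to zero.
\end{proof}

\section{Statistical analysis for orbit recovery under SE(n)}\label{app:SE}

\subsection{Proof of Theorem~\ref{thm:SE}(a)}

Let $\mathcal Z$ be the space of probability measures on the compact set $\mathcal T$, with the weak topology. For $j\le d$ and $\psi_1,\dots,\psi_j$ in a fixed orthonormal basis of $L^2(\mathcal D)$, consider the statistic
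\[
 \frac1N\sum_{i=1}^NW(y_i;\psi_1,\dots,\psi_j).
\]
By \eqref{eq:wick}, its mean is $\ip{\mu\circledast M_f^{(j)}}{\psi_1\otimes\dots\otimes\psi_j}$, and its variance is $O(\sigma^{2d}/N)$ uniformly in $(f,\mu)$. The mean is continuous in $(f,\mu)$, because translation is continuous in $L^2$.

Suppose that $(f,\mu)$ and $(h,\mu')$ have the same means, with $f\ne0$. Then $\mu\circledast M_f^{(j)}=\mu'\circledast M_h^{(j)}$ for all $j\le d$, which includes $j=2$. Theorem~\ref{thm:rigid} gives $\mu'=c\mu$, and $c=1$ because both are probability measures. Hence $M_f^{(j)}=M_h^{(j)}$ for $j\le d$. If $d(f)\le d$, then $h$ lies in the orbit of $f$. Lemma~\ref{lem:MD} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:SE}(b)}

By the minimality of $d(f)$, there is $h\in\Theta$ outside the orbit of $f$ with the same moments of order less than $d$. Fix points $x_1,\dots,x_N$ spaced $5R$ apart on a line. Put $X=\sum_i(\rot_if)(\cdot-x_i)$, and define $X'$ in the same way from $h$. The moments of $X$ and $X'$ agree at all orders less than $d$. Proposition~\ref{prop:TV} applies with $K=O(N)$ and $\varepsilon=\sigma^{-d}$.

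The data of Problem~\ref{prob:SE} can be simulated from $X+\sigma\xi$ without knowing the signal. Restrict to $x_i+\ball_R$, move this ball to an independent center $t_i\sim\mu$, and fill the rest of $\mathcal D$ with fresh noise. This operation cannot increase the total variation distance. \qed

\section{Statistical analysis for MTD}\label{app:MTD}

\subsection{Proof of Theorem~\ref{thm:MTD}(a)}\label{app:upper}

Since $N\to\infty$, the separation forces $L\to\infty$. So we may assume that $g_{\mathbf x}\in\mathcal G$. We apply Lemma~\ref{lem:MD} with $\mathcal Z=\mathcal G$.

\paragraph{Separating the contributions.}
Define the open sets
\begin{align*}
 \mathcal U_j&=\{\tau\in(\R^n)^j:|\tau_a-\tau_b|<2R\text{ for all }a,b\},\\
 \mathcal U_{j,l}&=\{(\tau,\eta)\in\mathcal U_j\times\mathcal U_l:|\tau_a-\eta_b|>2R\text{ for all }a,b\}.
\end{align*}
For every $h\in V$, the support condition shows that $A_h^{(j)}$ vanishes almost everywhere outside $\mathcal U_j$. Together with (G1), it shows that $\Gamma^{(j,l)}_{h,g}$ vanishes almost everywhere outside $\mathcal U_{j,l}$ for every $g\in\mathcal G$.

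Fix a non-negative $\varphi\in C_c^\infty(\R^n)$ with integral one. Consider products $\Psi=\psi_1\otimes\dots\otimes\psi_p$ with $p\le m$, whose factors have the form $2^{kn}\varphi(2^k(\cdot-v))$ with $k\in\mathbb N$ and $v\in\mathbb Q^n$. Keep those supported in $\mathcal U_p$, or in some $\mathcal U_{j,l}$ with $j+l=p$. This family is countable. By mollification, a locally integrable function on one of these open sets is determined by its pairings with the products supported there.

\paragraph{The statistics.}
Given $\Psi$, choose $r$ such that all its factors are supported in $\ball_r$. Extend $y$ outside $\Omega$ by independent noise of level $\sigma$, and put
\[
 T_\Psi=\frac1N\int_{[-L-r,L+r]^n}W\big(y;\psi_1(\cdot-x),\dots,\psi_p(\cdot-x)\big)\,dx .
\]
The integrand at $x$ depends only on the noise in $x+\ball_r$ and on the rotations of the boundedly many occurrences centered in $x+\ball_{r+R}$. Its values at points more than $2(r+R)$ apart are therefore independent. By \eqref{eq:wick}, its second moment is $O(\sigma^{2p})$. Hence
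\[
 \operatorname{Var}T_\Psi=O\big(\sigma^{2p}L^n/N^2\big)=O\big(\sigma^{2m}/N\big),
\]
uniformly over the signal and the configuration.

Let $X=\sum_i(\rot_if)(\cdot-x_i)$. By \eqref{eq:wick},
\[
 \E T_\Psi=\frac1N\int_{\R^n}\E\prod_{a=1}^p\ip{X}{\psi_a(\cdot-x)}\,dx ,
\]
since this integrand vanishes outside $[-L-r,L+r]^n$. Expand each factor as a sum over occurrences. Two points on the same occurrence are at distance at most $2R$. By \eqref{eq:sep}, two points on different occurrences are at distance at least $2R$.

If $\Psi$ is supported in $\mathcal U_p$, all factors must come from one occurrence. Thus $\E T_\Psi=\ip{A_f^{(p)}}\Psi$. If $\Psi=\psi\otimes\chi$ is supported in $\mathcal U_{j,l}$, the first $j$ factors must come from one occurrence and the last $l$ from another. The two rotations are independent, so in the notation \eqref{eq:Phi},
\[
 \E T_\Psi=\frac1N\sum_{i\ne i'}\int\Phi_{f,\psi}(x-x_i)\Phi_{f,\chi}(x-x_{i'})\,dx=\ip{\Gamma^{(j,l)}_{f,g_{\mathbf x}}}\Psi .
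\]
These means are polynomials in $f$. Their coefficients are constants, or integrals of fixed continuous compactly supported functions against the pair measure. They are therefore continuous on $\Theta\times\mathcal G$.

\paragraph{Identifiability.}
Let $\kappa=\kappa(f)$ and $m\ge\max\{m(f),\kappa+2\}$. Suppose that $(f,g)$ and $(h,g')$ have the same means. Then $A_f^{(j)}=A_h^{(j)}$ for $j\le m$, and $\Gamma^{(j,l)}_{f,g}=\Gamma^{(j,l)}_{h,g'}$ for $j+l\le m$. The pair $(j,l)=(\kappa,2)$ is included. Theorem~\ref{thm:extract} gives $M_f^{(\ell)}=M_h^{(\ell)}$ for all $\ell\le m-\kappa$. Thus \eqref{eq:data} holds, and $h$ lies in the orbit of $f$. Lemma~\ref{lem:MD} proves the first assertion, and the second follows from \eqref{eq:sandwich}. \qed

\subsection{Proof of Theorem~\ref{thm:MTD}(b)}\label{app:lower}

By the minimality of $m=m(f)$, there is $h\in\Theta$ outside the orbit of $f$ with
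\begin{equation}\label{eq:match}
 M_h^{(j)}=M_f^{(j)}\quad(j\le m-1-\kappa),\qquad A_h^{(j)}=A_f^{(j)}\quad(j\le m-1).
\end{equation}
Since $m\ge\kappa+2$, the first moments agree. We construct a prior on configurations under which the laws of the data for $f$ and $h$ merge. The assumption on the density gives $N\asymp L^n$.

\paragraph{Step 1: a slowly varying hard-core process.}
Take a Poisson process on $\R^n$ with intensity $1/\vol(\ball_{5R})$. Delete every point that has another Poisson point within distance $5R$. The remaining points form a stationary $5R$-separated process with intensity $\lambda_0=e^{-1}/\vol(\ball_{5R})$.

Fix a non-zero Lipschitz function $w$ with values in $[0,1]$ and compact support in $(-1,0)\times(-1,1)^{n-1}$. Define
\[
 \lambda_*=2^{-n}\lambda_0\int w,\qquad \omega=\min\{\sigma,N\}^{1/4}.
\]
Retain each remaining point $x$ independently with probability $p\,w(x/L)$. Let $\Xi$ be the resulting set. Its expected size is $p\lambda_0L^n\int w$. Since $N\le\lambda_*(2L)^n$, we can choose $p\in[0,1]$ so that
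\begin{equation}\label{eq:count}
 \E|\Xi|=N-\omega\sqrt N .
\end{equation}
Attach i.i.d.\ rotations $\rot_x\sim\rho$ to the points, and put
\[
 X=\sum_{x\in\Xi}(\rot_xf)(\cdot-x),\qquad X'=\sum_{x\in\Xi}(\rot_xh)(\cdot-x).
\]
For large $L$, both fields are supported in the half of $\Omega$ where the first coordinate is negative. Separation gives condition (i) of Proposition~\ref{prop:TV}. The restriction of either field to a set depends only on the marked Poisson process within distance $6R$ of that set. So (ii) holds with $r_1=12R$.

\paragraph{Step 2: comparison of moments.}
Grouping the factors by occurrence gives
\begin{equation}\label{eq:fieldmoment}
 \E X^{\otimes j}(\tau)=\sum_\pi\ \E\sum_{\substack{(x_b)_{b\in\pi}\text{ in }\Xi\\ \text{distinct}}}\ \prod_{b\in\pi}M_f^{(|b|)}(\tau_b-x_b),
\end{equation}
where $\pi$ ranges over the partitions of $\{1,\dots,j\}$ and $\tau_b=(\tau_a)_{a\in b}$.

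Let $j\le m-1$, and consider a partition with at least two blocks. If $\kappa=1$, each block has size at most $m-2$. If $\kappa=2$ and there is no singleton, each block has size at most $m-3$. In both cases, \eqref{eq:match} shows that the term is the same for $f$ and $h$. If $\kappa=2$ and there is a singleton, the term vanishes for both signals. Only the one-block partition remains. With $D_j=M_f^{(j)}-M_h^{(j)}$, we obtain
\[
 \big(\E X^{\otimes j}-\E X'^{\otimes j}\big)(\tau)=p\lambda_0\int w(x/L)\,D_j(\tau-x)\,dx\qquad(j\le m-1).
\]

This is zero for $j<m-\kappa$. For $m-\kappa\le j\le m-1$, restrict it to a product $Q_1\times\dots\times Q_j$ of unit cubes and fix $x_0\in Q_1$. The autocorrelations agree, so $\int D_j(\tau-x)\,dx=0$. We may therefore replace $w(x/L)$ by $w(x/L)-w(x_0/L)$. Only points $x$ within distance $R$ of $Q_1$ contribute, and there this difference is $O(1/L)$. By Minkowski's inequality, the restriction has norm $O(1/L)$. For $j\ge m$, condition (i) bounds the norm by a constant depending on $j$. Thus (iii) holds with
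\[
 \varepsilon=\sigma^{-m}+L^{-1}\sigma^{-(m-\kappa)}.
\]

The number of cubes is $K=O(N)$. Put $\vartheta=N/\sigma^{2m}$, which tends to zero. Then
\[
 K\varepsilon^2=O\big(\vartheta+\vartheta^{1-2/n}\sigma^{2\kappa-4m/n}\big).
\]
For $n\ge3$ this tends to zero because $n\kappa\le2m$. For $n=2$ it tends to zero because $\kappa<m$. So (iv) holds. By Proposition~\ref{prop:TV}, the laws of $X+\sigma\xi$ and $X'+\sigma\xi$ are at total variation distance $o(1)$.

\paragraph{Step 3: exactly $N$ occurrences.}
The counts of $\Xi$ in unit cubes are bounded and have a finite range of dependence. Hence $\operatorname{Var}|\Xi|=O(N)$. By \eqref{eq:count} and Chebyshev's inequality, the deficit $J=N-|\Xi|$ satisfies
\begin{equation}\label{eq:deficit}
 0\le J\le2\omega\sqrt N
\end{equation}
with probability tending to one.

Take a grid of spacing $5R$ in $[L/4,3L/4]\times[-L/2,L/2]^{n-1}$. It has $S\asymp N$ sites, so $S\ge2\omega\sqrt N$ for large $N$. When \eqref{eq:deficit} holds, add to $\Xi$ a uniformly random set of $J$ sites. Otherwise, use any fixed configuration of $N$ points satisfying \eqref{eq:sep}. For large $N$, this defines a prior on the configurations of Problem~\ref{prob:MTD}.

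We show that the added occurrences cannot be detected. Condition on $\Xi$ and its rotations, and assume \eqref{eq:deficit}. Let $F$ be the sum of the added copies of $f$, and let $\widetilde F$ be an independent copy of $F$. Let $H$ be the number of sites they share. The $\chi^2$ divergence of $F+\sigma\xi$ from $\sigma\xi$ satisfies
\[
 1+\chi^2=\E\exp\big(\ip F{\widetilde F}/\sigma^2\big)\le\E(1+b)^H,\qquad b=e^{\|f\|^2/\sigma^2}-1 .
\]
Since $\E\binom Hk\le\binom Jk(J/S)^k\le(J^2/S)^k/k!$, we obtain
\[
 1+\chi^2\le\exp(bJ^2/S)=\exp\big(O(\omega^2/\sigma^2)\big)\longrightarrow1 .
\]
So, under the prior, the law of the measurement with signal $f$ is within $o(1)$ in total variation of the law of $X+\sigma\xi$. The same holds for $h$ and $X'$. Step 2 and the two-point argument complete the proof. \qed

\section{Proofs for the examples and applications}\label{app:examples}

\subsection{Proof of Lemma~\ref{lem:mirror}}

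Let $S$ be any reflection in a linear hyperplane. For Haar-distributed $\rot$, the functions $\rot h$ and $(\rot f)\circ S$ have the same law. With fixed Borel representatives, it follows that
\[
 M_h^{(j)}(\tau)=M_f^{(j)}(S\tau_1,\dots,S\tau_j)
\]
wherever the defining integral converges absolutely. If $j\le n-1$, choose $S$ fixing $\tau_1,\dots,\tau_j$. This proves the first claim.

Integrating over translations gives $A_h^{(j)}(\tau)=A_f^{(j)}(S\tau_1,\dots,S\tau_j)$ for every $S$, at each $\tau$ where the defining double integral converges absolutely. This is the case for almost every $\tau$. If $j\le n$, choose $S$ fixing the $j-1$ vectors $\tau_a-\tau_1$. Then $(S\tau_a)_a$ is a translate of $\tau$, which proves the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $n=d$. Let $V$ consist of the functions
\[
 f_{c,Y}(x)=c+\sum_{i=1}^n|x|^{2(i-1)}\,v_i\cdot x\qquad(x\in\ball_R),
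\]
where $c\in\R$ and $Y$ is the $n\times n$ matrix with columns $v_i$. The parameters are unique, and a rotation acts by $(c,Y)\mapsto(c,\rot Y)$. Take $f=f_{c,I}$, and let $\Theta$ be a closed ball about zero that contains $f$. For a reflection $S$, the mirror image $h=f_{c,S}$ also lies in $\Theta$.

By the first fundamental theorem for $\SO(n)$ \cite{Weyl}, the invariant polynomials on $V$ are generated by $c$, the entries of $Y^\top Y$, and $\det Y$. Under Haar measure, two signals have the same $j$-th moment if and only if all homogeneous invariants of degree $j$ agree on them. The generators have degree at most $n$, and the conditions $Y^\top Y=I$ and $\det Y=1$ force $Y\in\SO(n)$. So $d(f)\le n$. Since $\det S=-1$, the signal $h$ is outside the orbit of $f$. Lemma~\ref{lem:mirror} now gives $d(f)=n$ and $m(f)\ge n+1$.

The first moment is $c\mathbf 1_{\ball_R}$. If $c\ne0$, then $\kappa(f)=1$, and $m(f)=n+1$ by \eqref{eq:sandwich}.

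Now let $c=0$, so that $\kappa(f)=2$. The only monomial in the generators that has degree $n+1$ and involves $\det Y$ is $c\det Y$. It vanishes at both $f$ and $h$. Hence $M_h^{(n+1)}=M_f^{(n+1)}$, and so $A_h^{(n+1)}=A_f^{(n+1)}$. Together with Lemma~\ref{lem:mirror}, this shows that \eqref{eq:data} holds with $m=n+1$. Therefore $m(f)=n+2$.

On the boundary sphere, $f(x)f(-x)=c^2-(v\cdot x)^2$, where $v=(1,R^2,\dots,R^{2n-2})$. Its integral is non-zero for $c=0$ and for large $c$, so the antipodal condition holds for these choices. Finally, $m=n+\kappa$ satisfies \eqref{eq:range}, so both parts of Theorem~\ref{thm:MTD} apply. \qed

\subsection{Proof of Corollary~\ref{cor:ET}}

The map $f\mapsto\check f$ acts by $(-1)^\ell$ on the component of spherical-harmonic degree $\ell$. It therefore preserves $V$ and $\Theta$. In dimension three, $\check f$ is a mirror image of $f$, and by chirality it lies outside the orbit of $f$. Lemma~\ref{lem:mirror} gives $d(f)\ge3$ and $m(f)\ge4$. Since $\kappa(f)=1$, the hypothesis and \eqref{eq:sandwich} give $d(f)=3$ and $m(f)=4$. Now apply Theorems~\ref{thm:SE} and~\ref{thm:MTD}. \qed

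\subsection{Proof of Corollary~\ref{cor:plane}}

We have $M_f^{(1)}=f_0\neq0$, so $\kappa(f)=1$. Changing the signs of $f_2$ and $f_{-2}$ gives a signal in $\Theta$ with the same first two moments. It lies in a different orbit, because only the identity rotation fixes the component of frequency one. So $d(f)\ge3$. By \eqref{eq:sandwich}, it remains to show that $m(f)\le3$.

Let $h\in\Theta$ satisfy \eqref{eq:data} with $m=3$. The first moment gives $h_0=f_0$. The second gives $h_l(r)\overline{h_l(r')}=f_l(r)\overline{f_l(r')}$ for all $r,r'$. Hence $h_l=z_lf_l$ with $|z_l|=1$, for $1\le l\le\ell_0$.

Let $\tau=(\tau_1,\tau_2,\tau_3)$ be a triple on the boundary circle whose convex hull contains the origin in its interior. For $0<\delta<1$, put
\[
 E_\delta=\{x:|x+(1-\delta)\tau_a|\le R\text{ for }a=1,2,3\}.
\]
These sets are uniformly bounded, and $E_\delta\supset\ball_{\delta R}$. Any limit of points of $E_\delta$, as $\delta\to0$, satisfies $|x|^2+2x\cdot\tau_a\le0$ for each $a$. A convex combination of these inequalities gives $x=0$. Thus $E_\delta$ shrinks to the origin. Since $M_f^{(3)}$ is continuous on $\ball_R^3$,
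\[
 \frac{A_f^{(3)}((1-\delta)\tau)}{\vol(E_\delta)}=\frac1{\vol(E_\delta)}\int_{E_\delta}M_f^{(3)}((1-\delta)\tau+x)\,dx\longrightarrow M_f^{(3)}(\tau).
\]
The same holds for $h$. The third autocorrelations of bounded compactly supported functions are continuous, so $A_f^{(3)}=A_h^{(3)}$ holds pointwise. Hence $M_f^{(3)}$ and $M_h^{(3)}$ agree on a non-empty open set of boundary triples.

On boundary triples, both moments are trigonometric polynomials in the three angles. They therefore agree on all such triples. The coefficient of $e^{i(\theta_1+l\theta_2-(l+1)\theta_3)}$ in $M_f^{(3)}$ is $f_1(R)f_l(R)\overline{f_{l+1}(R)}$, which is non-zero for $1\le l<\ell_0$. Comparing these coefficients gives $z_{l+1}=z_1z_l$. Thus $z_l=z_1^l$, and $h$ is a rotation of $f$. This proves $m(f)=3$, and Theorem~\ref{thm:MTD} gives the sample complexity. \qed

\end{document}
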